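\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\begin{document}
\title{When Can the Sampling Distribution of OLS Be Estimated under Large Clusters? A Threshold at Zipf's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cluster sizes that follow a power law with exponent below two can make the OLS estimator non-Gaussian.
We ask whether its sampling distribution can still be estimated, by any method, uniformly over the strength of within-cluster dependence.
For exchangeable clusters with non-informative sizes, we give a necessary and sufficient condition on the sizes.
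A power law meets this condition if and only if its exponent is at least one.
Subsampling is not uniformly valid at any exponent strictly between one and two.
We propose a bootstrap that keeps the OLS estimator and has uniformly correct asymptotic coverage in the whole feasible range, Zipf's law included.
We also find the minimax rate for the standard error and the minimax exponent for the distribution.
\end{abstract}

\section{Introduction}

Consider $G$ clusters of sizes $N_1,\dots,N_G$, with total size $N$.
Sasaki and Wang (2022) point out that the usual condition $\max_g N_g^2/N\to0$ for cluster-robust (CR) inference fails when the sizes follow a power law with exponent $\beta<2$.
They restore normality by reweighting the clusters, at the cost of giving up ordinary least squares (OLS).
They also observe that a cluster effect needs only to exceed the vanishing order $G^{1/2-1/\beta}$ for OLS to be non-Gaussian.

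This observation raises a question.
A dependence that is invisible in a typical cluster can govern the distribution of OLS through a few very large ones.
\emph{Whenever the dependence is strong enough to matter, is it also strong enough to be learned?}

We answer this question for arbitrary cluster sizes, assuming that observations are exchangeable within clusters and that sizes are non-informative.
Let $\bar n=\sum_gN_g^2/N$, which is the expected cluster size of a randomly chosen individual, and define
\begin{equation}\label{eq:G}
G_k=\frac{N}{\max_gN_g^2}+D_k,
\qquad
D_k=\sum_{g:\,N_g\ge k}\min\Big\{1,\frac{N_g}{\bar n}\Big\}^k .
\end{equation}
A uniformly consistent standard error for OLS exists if and only if $G_2\to\infty$.
A uniformly consistent estimator of its distribution exists if and only if $G_k\to\infty$ for every $k$.
The first term of $G_k$ diverges under the conventional condition.
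The second measures what the other clusters reveal about the largest ones.

Under a power law, these conditions hold exactly when $\beta\ge1$.
To see why, take $1<\beta<2$.
An effect of order $G^{1/2-1/\beta}$ stands out from the noise in clusters with more than $G^{2/\beta-1}$ members, and there are about $G^{\beta-1}$ such clusters.
Under Zipf's law, $\beta=1$, the corresponding count is $\log G$, which still diverges.
Our bootstrap draws cluster effects from these clusters and attaches them to the observed sizes.

\section{Relation to the Literature}

Carter, Schnepel and Steigerwald (2017), Djogbenou, MacKinnon and Nielsen (2019), and Hansen and Lee (2019) give conditions under which unequal clusters leave the CR $t$-statistic asymptotically normal.
Our main concern is with sizes for which it is not.

The closest paper is Chiang, Sasaki and Wang (2025), into which Sasaki and Wang (2022) was merged.
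It retains OLS by subsampling cluster scores or, in a later revision, by a cluster score bootstrap.
Its subsampling theory requires a finite mean cluster size and scores attracted to a stable law of index greater than one.
Zipf's law is handled by reweighting, an approach that Yomakou, Taamouti and Tsyawo (2026) extend to Z-estimators.
We keep OLS under Zipf's law, obtain validity conditionally on the sizes and uniformly in the strength of dependence, and show that no method can estimate its distribution uniformly under heavier power laws.
On the other hand, these papers allow informative sizes and non-exchangeable dependence, so our setting does not nest theirs.

Kojevnikov and Song (2023) characterize when a long-run variance is consistently estimable.
In their Gaussian models the correlation in cluster $g$ is of order $1/N_g$, and the dividing line is $\max_gN_g/N\to0$.
We find that this condition no longer suffices when the correlation is of unknown order, and that the distribution requires strictly more than the variance.
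Menzel (2021) proves that a sampling distribution is not uniformly estimable under two-way clustering, where the obstacle is degeneracy rather than unequal sizes.

Several of our tools are borrowed.
Learning about a few influential groups from many others is the idea of Conley and Taber (2011).
Pooling a within-cluster covariance is familiar from Moulton (1986), and resampling estimated cluster effects from Field and Welsh (2007) and Chambers and Chandra (2013).
Hall and Yao (2003) and Tian, Kong and Valiant (2017) recover a mixing distribution from moments.
The latter use U-statistics and a moment-matching lower bound, as we do.
Our coupling argument follows Bickel and Freedman (1981).

\section{Review of OLS under Cluster Sampling}\label{sec:setting}

We observe $(Y_{gi},X_{gi})\in\mathbb{R}\times\mathbb{R}^p$ for $i\le N_g$ and $g\le G$, where $p$ is fixed and $G\to\infty$.
Unless stated otherwise, the sizes form a deterministic array.
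Let $M=\max_gN_g$.

\begin{assumption}\label{a:sampling}
There are i.i.d.\ random probability measures $P_1,\dots,P_G$ with law $\Pi$.
Given them, the observations are independent and $(Y_{gi},X_{gi})\sim P_g$.
\end{assumption}

This assumption describes individuals sampled at random from large cluster populations.
By de Finetti's theorem, it says that each cluster is the beginning of an exchangeable sequence whose law does not depend on $N_g$.
It permits cluster-level regressors, random slopes and heteroskedasticity.
It excludes serial dependence and informative sizes.

Write $\E_g$ for expectation given $P_g$.
Let $Q=\E[X_{gi}X_{gi}']$ and $\theta=Q^{-1}\E[X_{gi}Y_{gi}]$.
The parameter of interest is the first coordinate $\theta_1=\iota'\theta$.
With $a=Q^{-1}\iota$, define
\[
W_{gi}=X_{gi}(Y_{gi}-X_{gi}'\theta),\qquad Z_{gi}=a'W_{gi},\qquad A_{gi}=(X_{gi}X_{gi}'-Q)a .
\]
We call $R_g=\E_gZ_{gi}$ the cluster effect, and set $\tau^2=\E R_g^2$ and $\sigma^2=\E Z_{gi}^2-\tau^2$.
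Let $\|\cdot\|_r$ be the $L^r$ norm of the Euclidean length.
Fix $K\ge\max\{p,2\}$ and $q\in[4,\infty]$.

\begin{assumption}\label{a:moments}
The following hold for every finite $r\in[2,q]$.
\begin{enumerate}
\item $\lambda_{\min}(Q)\ge1/K$, $\E Z_{gi}^2\ge1/K$, and $\|X_{gi}X_{gi}'\|_r+\|W_{gi}\|_r\le Kr$.
\item $\|R_g\|_r\le Kr\tau$.
\item $\|\E_gW_{gi}\|_r\,\|\E_gA_{gi}\|_r\le Kr^2\tau$.
\end{enumerate}
\end{assumption}

Let $\cP_q$ be the class of such $\Pi$.
Thus $\cP_4$ bounds fourth moments, and $\cP_\infty$ imposes sub-exponential tails.
Part 2 restricts the shape of the cluster effect but puts no lower bound on its scale: $\tau$ may be zero or may vanish at any rate.
Part 3 keeps the quadratic term of OLS below the linear term.
It is automatic if $\E_g[X_{gi}X_{gi}']$ is non-random, as for a sample mean.
For large $K$, it also holds if $\|\E_gW_{gi}\|_r$ is at most a constant times $r\tau$.

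Let $\widehat\theta$ be the OLS estimator and $\widehat Q=N^{-1}\sum_{g,i}X_{gi}X_{gi}'$, with generalized inverses used where needed.
The linear term of $\widehat\theta_1-\theta_1$ is $T/N$, where $T=\sum_{g,i}Z_{gi}$.
Its variance is $V=s^2/N^2$, where
\begin{equation}\label{eq:s}
s^2=\sigma^2N+\tau^2\sum_gN_g^2=N\,\E Z_{gi}^2+\tau^2\sum_gN_g(N_g-1).
\end{equation}
With $\widehat Z_{gi}=\iota'\widehat Q^{-1}X_{gi}(Y_{gi}-X_{gi}'\widehat\theta)$, the conventional estimator of $V$ is $\widehat V^{\rm CR}=N^{-2}\sum_g(\sum_i\widehat Z_{gi})^2$.

Let $F$ be the CDF of $\widehat\theta_1-\theta_1$.
For general sizes its limit may have atoms, so we use the L\'evy distance in units of $\sqrt V$:
\[
d(\widehat F,F)=\inf\big\{\delta>0:\ F(x-\delta\sqrt V)-\delta\le\widehat F(x)\le F(x+\delta\sqrt V)+\delta\ \text{ for all }x\big\}.
\]
We call $V$ \emph{estimable over} $\cP_q$ if some estimator satisfies $\sup_{\Pi\in\cP_q}\Pb(|\widehat V/V-1|>\delta)\to0$ for every $\delta>0$.
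Estimability of $F$ is defined in the same way, with $d(\widehat F,F)$ as the error.

\section{A Pitfall in Subsampling}

We first show why uniformity matters.
A subsample of $b$ clusters misses the largest ones, and so it can miss a dependence that operates only through them.

Take the example of Sasaki and Wang (2022), in which $X_{gi}=1$ and $Y_{gi}=\rho_G\zeta_g+e_{gi}$, so that $\theta=0$.
Let $\{N_g\}$, $\{\zeta_g\}$ and $\{e_{gi}\}$ be independent i.i.d.\ families, the last two bounded with mean zero and variance one.
For large $K$, this model is in $\cP_\infty$ for all $\rho_G\in[0,1]$.
Subsampling (Romano and Wolf, 1999) approximates the law of $\mathcal T=\widehat\theta/(\widehat V^{\rm CR})^{1/2}$ by the law, given the data, of
$\mathcal T_{\mathcal B}=(\widehat\theta_{\mathcal B}-\widehat\theta)/(\widehat V^{\rm CR}_{\mathcal B})^{1/2}$.
Here $\mathcal B$ is a uniformly drawn set of $b$ clusters.

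\begin{proposition}\label{prop:sub}
Suppose $\Pb(N_g>x)\sim c_1x^{-\beta}$ with $1<\beta<2$.
For any $b\to\infty$ with $b/G\to0$, let $\rho_G=(bG)^{(1/2-1/\beta)/2}$.
Then $\Pb(\mathcal T_{\mathcal B}\le x\mid\text{data})\pto\Phi(x)$ for every $x$, whereas $\mathcal T$ converges in distribution to a law other than $\mathcal N(0,1)$.
\end{proposition}

\noindent
Appendix \ref{app:sub} contains the proof.

Along this sequence, subsampling returns the critical value $1.96$ that it was meant to replace.
The proof also covers the score subsampling of Chiang, Sasaki and Wang (2025).
Their uniformity result concerns scores with drifting stable tails, whereas here the strength of dependence drifts.

\section{Necessary and Sufficient Conditions}

Let $x_g=\min\{1,N_g/\bar n\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$.
For $k\ge2$, we estimate $\E R_g^k$ by
\[
\widehat m_k=\frac1{D_k}\sum_{g:\,N_g\ge k}\frac{x_g^k}{(N_g)_k}\sum_{i_1,\dots,i_k\ \text{distinct}}\widehat Z_{gi_1}\cdots\widehat Z_{gi_k},
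\]
with $\widehat m_k=0$ if $D_k=0$.
In view of \eqref{eq:s}, define
\[
\widehat V^{\rm CAP}=\frac1{N^2}\Big\{\sum_{g,i}\widehat Z_{gi}^2+(\widehat m_2)_+\sum_gN_g(N_g-1)\Big\}.
\]
Apart from the positive part, $\widehat V^{\rm CR}$ is the same formula with weights proportional to $N_g(N_g-1)$ in place of $x_g^2$.
We thus cap the weights inside the standard error and leave the point estimate alone.

\begin{theorem}\label{thm:var}
Let $q\in[4,\infty]$.
\begin{enumerate}
\item $V$ is estimable over $\cP_q$ if and only if $G_2\to\infty$.
\item If $D_2\to\infty$, then $\widehat V^{\rm CAP}/V-1=O_p(D_2^{-1/2})$ uniformly over $\cP_q$.
\item There is an absolute constant $c>0$ such that, whenever $\bar n\ge2$, every estimator satisfies
$\sup_{\Pi\in\cP_q}\Pb(|\widehat V/V-1|>cD_2^{-1/2})\ge c$.
\end{enumerate}
\end{theorem}

\noindent
See Appendix \ref{app:var} for the proof.

A standard error does not supply critical values when OLS is non-Gaussian.
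The next theorem treats the whole distribution.

\begin{theorem}\label{thm:dist}
$F$ is estimable over $\cP_\infty$ if and only if $G_k\to\infty$ for every $k\ge2$.
\end{theorem}

\noindent
The proof is in Appendix \ref{app:dist}.

Outside the conventional regime, the estimator takes the following form.
Given a mean-zero estimate $\widehat\nu$ of the law of $R_g$, let $\widehat F_{\widehat\nu}$ be the CDF, given the data, of
\begin{equation}\label{eq:boot}
\frac1N\Big(\sum_gN_gR_g^*+\widehat\sigma\sqrt N\,\xi\Big),
\qquad
\widehat\sigma^2=\Big(\frac1N\sum_{g,i}\widehat Z_{gi}^2-\int x^2d\widehat\nu\Big)_+,
\end{equation}
where $R_1^*,\dots,R_G^*\sim\widehat\nu$ and $\xi\sim\mathcal N(0,1)$ are independent.
The sizes are never resampled.
For Theorem \ref{thm:dist}, $\widehat\nu$ is fitted to the moments $\widehat m_k$.

\begin{remark}[Source of the Impossibility]
The negative results use only binary outcomes, in models where OLS is $\sqrt N$-consistent.
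They are caused neither by heavy-tailed errors nor by inconsistency of OLS.
\end{remark}

\section{Example: An Isolated Large Cluster}

Suppose that one cluster has size of order $N^\gamma$, where $0<\gamma<1$, and that the others share a fixed size $n_0\ge2$.
If $\gamma<1/2$, the first term in \eqref{eq:G} diverges.
If $\gamma\ge1/2$, then $\bar n\asymp N^{2\gamma-1}$ and $G_2\asymp1+N^{3-4\gamma}$, while $G_k$ is bounded for $k>n_0$.
Hence OLS is consistent for every $\gamma<1$, its variance is estimable exactly for $\gamma<3/4$, and its distribution is estimable exactly for $\gamma<1/2$.

For an isolated large cluster, therefore, the conventional condition $M^2/N\to0$ is necessary for \emph{every} method of estimating $F$.
A power law can produce an equally large maximum, but it also supplies many clusters of intermediate size.

\section{A Bootstrap for Power-Law Cluster Sizes}

Now let the sizes be i.i.d.\ positive integers, and let Assumption \ref{a:sampling} hold given them.
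Write $\Pb_N$ for probability given the sizes.
The objects $F$ and $V$ are also conditional on the sizes.

Order the sizes as $N_{(1)}\ge\dots\ge N_{(G)}$.
The procedure has three steps.
\begin{enumerate}
\item Set $m=\max\{j:N_{(j)}\ge j\bar n\}$.
\item Compute $N_g^{-1}\sum_i\widehat Z_{gi}$ for the $m$ largest clusters. Center these numbers and let $\widehat\nu$ be their empirical law.
\item With $\widehat c_u$ the $u$-quantile of \eqref{eq:boot}, report
$\mathrm{CI}=[\widehat\theta_1-\widehat c_{1-\alpha/2},\ \widehat\theta_1-\widehat c_{\alpha/2}]$.
\end{enumerate}
No estimate of $\beta$ is needed.

\begin{theorem}\label{thm:power}
Suppose that $\Pb(N_g>x)$ is regularly varying with index $-\beta<0$.
\begin{enumerate}
\item If $\beta<1$, then $G_k=O_p(1)$ for every $k\ge2$.
\item If $\beta\ge1$, then $G_k\pto\infty$ for every $k\ge2$. Moreover, for all $\delta>0$ and $\alpha\in(0,1)$,
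\begin{gather*}
\sup_{\Pi\in\cP_4}\Pb_N\Big(\sup_x|\widehat F_{\widehat\nu}(x)-F(x)|>\delta\Big)\pto0,\\
\sup_{\Pi\in\cP_4}\big|\Pb_N(\theta_1\in\mathrm{CI})-(1-\alpha)\big|\pto0 .
\end{gather*}
\end{enumerate}
\end{theorem}

\noindent
Appendix \ref{app:power} gives the proof.

For $\beta<1$, Theorems \ref{thm:var} and \ref{thm:dist} thus rule out uniformly consistent estimation of both $V$ and $F$, given the sizes.
For $\beta\ge1$, fourth moments suffice, and correct unconditional coverage follows by dominated convergence.
The last theorem shows how accuracy deteriorates toward the threshold.

\begin{theorem}\label{thm:rate}
Suppose $\Pb(N_g>x)\sim c_1x^{-\beta}$ with $1\le\beta<2$.
Let $\kappa_G=G^{-(\beta-1)/2}$ if $\beta>1$, and $\kappa_G=(\log G)^{-1/2}$ if $\beta=1$.
\begin{enumerate}
\item The minimax relative error $D_2^{-1/2}$ for $V$ is of exact order $\kappa_G$ in probability.
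\item Let $\beta>1$ and $\gamma>0$. Some estimator satisfies
\[
\sup_{\Pi\in\cP_\infty}\Pb_N\Big(\sup_x|\widehat F(x)-F(x)|>\kappa_GG^{\gamma}\Big)\pto0.
\]
With probability approaching one over the sizes, every estimator satisfies
\[
\sup_{\Pi\in\cP_\infty}\Pb_N\Big(\sup_x|\widehat F(x)-F(x)|>\kappa_GG^{-\gamma}\Big)\ge1/6.
\]
\end{enumerate}
\end{theorem}

\noindent
This is proved in Appendix \ref{app:rate}.

\begin{remark}[Attaining the Rate]
By part 2, the entire non-Gaussian distribution can be learned with the same exponent as its variance.
The estimator that does so is a bias-corrected Fourier version of \eqref{eq:boot}.
We do not claim this rate for the three-step procedure.
\end{remark}

\section{Summary and Discussions}

Power-law cluster sizes give rise to two thresholds.
The normal approximation to OLS can fail below $\beta=2$, but its sampling distribution remains uniformly estimable down to and including $\beta=1$.
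For general sizes, the numbers $G_k$ decide what can be estimated, and they can be computed before any outcome is seen.

There are limits to these conclusions.
Exchangeability and non-informative sizes are what allow smaller clusters to speak for larger ones, and they may fail in an application.
We do not claim that OLS is efficient, and reweighting remains an alternative for a researcher willing to change the estimator.
Finally, the positive results are asymptotic, and we report no simulations.
With about fifty clusters, $m$ may be very small.
Theorem \ref{thm:rate} shows that slow convergence near Zipf's law is a feature of the problem itself.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Bickel, P. and D. Freedman (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9.
\item Carter, A., K. Schnepel and D. Steigerwald (2017). Asymptotic behavior of a $t$-test robust to cluster heterogeneity. \emph{Rev. Econ. Stat.} 99.
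\item Chambers, R. and H. Chandra (2013). A random effect block bootstrap for clustered data. \emph{J. Comput. Graph. Statist.} 22.
\item Chiang, H., Y. Sasaki and Y. Wang (2025). Genuinely robust inference for clustered data. arXiv:2308.10138v6 (later revision: v8).
\item Conley, T. and C. Taber (2011). Inference with ``difference in differences'' with a small number of policy changes. \emph{Rev. Econ. Stat.} 93.
\item Djogbenou, A., J. MacKinnon and M. Nielsen (2019). Asymptotic theory and wild bootstrap inference with clustered errors. \emph{J. Econometrics} 212.
\item Field, C. and A. Welsh (2007). Bootstrapping clustered data. \emph{J. R. Stat. Soc. B} 69.
\item Gin\'e, E., F. G\"otze and D. Mason (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25.
\item Hall, P. and Q. Yao (2003). Inference in components of variance models with low replication. \emph{Ann. Statist.} 31.
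\item Hansen, B. and S. Lee (2019). Asymptotic theory for clustered samples. \emph{J. Econometrics} 210.
\item Kojevnikov, D. and K. Song (2023). Some impossibility results for inference with cluster dependence with large clusters. arXiv:2109.03971.
\item LePage, R., M. Woodroofe and J. Zinn (1981). Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9.
\item Logan, B., C. Mallows, S. Rice and L. Shepp (1973). Limit distributions of self-normalized sums. \emph{Ann. Probab.} 1.
\item Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89.
\item Moulton, B. (1986). Random group effects and the precision of regression estimates. \emph{J. Econometrics} 32.
\item Petrov, V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\item Prawitz, H. (1972). Limits for a distribution, if the characteristic function is given in a finite domain. \emph{Skand. Aktuarietidskr.}
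\item Romano, J. and M. Wolf (1999). Subsampling inference for the mean in the heavy-tailed case. \emph{Metrika} 50.
\item Sasaki, Y. and Y. Wang (2022). Non-robustness of the cluster-robust inference: with a proposal of a new robust method. arXiv:2210.16991.
\item Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. arXiv:1709.02707.
\item Yomakou, A., A. Taamouti and E. Tsyawo (2026). Z-estimation under unignorably large clusters. arXiv:2611.10925.
\end{list}

\appendix
\section*{Appendix}

Appendix \ref{app:lemmas} collects four lemmas, and Appendix \ref{app:proofs} proves the results in the text.
Uniform statements are proved along an arbitrary sequence of laws $\Pi$ in the class.
Constants $c,C>0$ may change between lines but do not depend on $G$ or $\Pi$.
We write $\asymp_p$ for equality of orders in probability, $\cW_r$ for the $r$-Wasserstein distance, and $\nu$ for the law of $R_g$.
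For a function $\Xi$ of one observation, $\bar\Xi$ is its full-sample average.
Define
\[
B^2=\sum_gN_g^2,\qquad h=B/N,\qquad \varepsilon=\bar n^{-1/2}\le1,\qquad t=\tau+\varepsilon .
\]
From \eqref{eq:s}, Assumption \ref{a:moments}.1 and $D_k\le\sum_gN_g/\bar n$, we have
\begin{equation}\label{eq:scales}
s\asymp tB,\qquad N\le Ks^2,\qquad N^{-1/2}=\varepsilon h,\qquad h^2\le\min\{M/N,\ 1/D_k\}.
\end{equation}
For martingale differences and $r\ge2$, Burkholder's and Minkowski's inequalities give $\|\sum_j\xi_j\|_r^2\le C_r\sum_j\|\xi_j\|_r^2$.
Apply this separately to $N_g\E_g\Xi$ and $\Xi_{gi}-\E_g\Xi$.
For mean-zero $\Xi$, and with $g$ ranging over any set of clusters,
\begin{equation}\label{eq:burk}
\Big\|\sum_{g,i}\Xi_{gi}\Big\|_r^2\le C_r\Big(\|\E_g\Xi\|_r^2\sum_gN_g^2+\|\Xi\|_r^2\sum_gN_g\Big).
\end{equation}
In particular, $\|\bar\Xi\|_r\le Ch(\|\E_g\Xi\|_r+\varepsilon\|\Xi\|_r)$.
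Finally, let $T^\circ=\sum_gN_gR_g+\sigma\sqrt N\xi$ with an independent $\xi\sim\mathcal N(0,1)$, and let $F^\circ$ be the CDF of $T^\circ/N$.

\section{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:lin}
Let $h\to0$ and $\Pi\in\cP_r$ with $4\le r<\infty$.
\begin{enumerate}
\item $N(\widehat\theta_1-\theta_1)=T+O_p(hs)$.
\item $\widehat Z_{gi}=Z_{gi}+\sum_l\lambda_l\Xi_{l,gi}$ with probability approaching one, for a fixed number of coefficients $\lambda_l=O_p(h)$ and non-random functions $\Xi_l$ with $\|\Xi_l\|_r\le C$ and $\|\E_g\Xi_l\|_r\le Ct$.
Consequently, $N^{-1}\sum_{g,i}\widehat Z_{gi}^2=\E Z_{gi}^2+O_p(h)$.
\item $|\E e^{\ii uT/s}-\E e^{\ii uT^\circ/s}|\le C(u^2+|u|^3)h$, and $d(F,F^\circ)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega=\|\E_gW\|_r+\varepsilon$ and $\eta=\|\E_gA\|_r+\varepsilon$.
Both are bounded, and $\omega\eta\le Ct$ by Assumption \ref{a:moments}.3.
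By \eqref{eq:burk}, $\widehat Q-Q=O_p(h)$, $\bar W=O_p(\omega h)$ and $\bar A=O_p(\eta h)$.
When $\widehat Q$ is invertible,
\[
\delta:=\widehat\theta-\theta=\widehat Q^{-1}\bar W=O_p(\omega h),
\qquad
\delta_a:=\widehat Q^{-1}\iota-a=-\widehat Q^{-1}\bar A=O_p(\eta h).
\]
Part 1 follows from \eqref{eq:scales} and the identity
\begin{equation}\label{eq:ident}
\widehat\theta_1-\theta_1=a'Q\delta=T/N-\bar A'\delta .
\end{equation}
In particular, $\iota'\delta=O_p(th)$.

For part 2, expand
\[
\widehat Z=(a+\delta_a)'(W-XX'\delta)=Z+\delta_a'W-A'\delta-\iota'\delta-\delta_a'XX'\delta .
\]
Take as the $\Xi_l$ the entries of $\eta W$, $\omega A$, $t$ and $tXX'$.
Then $N^{-1}\sum(\widehat Z_{gi}-Z_{gi})^2=O_p(h^2)$, and \eqref{eq:burk} gives $N^{-1}\sum Z_{gi}^2=\E Z_{gi}^2+O_p(h)$.

For part 3, condition on $P_1,\dots,P_G$.
Replace the variables $Z_{gi}-R_g$ one at a time by independent centered normals with the same conditional variances $\sigma_g^2$.
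By a third-order Taylor expansion, the characteristic function changes by at most $C|u|^3N/s^3\le C|u|^3h$.
Next, $\E|\sum_gN_g\sigma_g^2-N\sigma^2|\le CB$.
Replacing the total normal variance by $N\sigma^2$ therefore costs at most $Cu^2B/s^2\le Cu^2h$.
Both $T/s$ and $T^\circ/s$ have unit variance, so they are tight and have the same subsequential limits.
With part 1, this gives $d(F,F^\circ)\to0$.
\end{proof}

\begin{lemma}\label{lem:mom}
If $k\ge2$, $\Pi\in\cP_{2k}$ and $D_k\to\infty$, then $\widehat m_k=\E R_g^k+O_p(t^kD_k^{-1/2})$.
\end{lemma}

\begin{proof}
Take any functions $\Xi_1,\dots,\Xi_k$ with $\|\Xi_j\|_{2k}\le C$ and $\|\E_g\Xi_j\|_{2k}\le Ct$.
For $n=N_g\ge k$, let $U_g$ be the average of $\prod_j\Xi_{j,gi_j}$ over distinct indices.
Write $\Xi_j=v_j+e_j$ with $v_j=\E_g\Xi_j$.
Then $\E_gU_g=\prod_jv_j$, and
\[
U_g=\sum_{I\subset\{1,\dots,k\}}U_{g,I}\prod_{j\notin I}v_j,
\]
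where $U_{g,I}$ is the average of $\prod_{j\in I}e_{j,gi_j}$ over distinct indices.

In $\E_gU_{g,I}^2$, a pair of index tuples contributes only if one is a permutation of the other.
By the Cauchy--Schwarz inequality and $(n)_l\ge(n/k)^l$ for $l\le k$,
\[
\E_gU_{g,I}^2\le Cn^{-|I|}\prod_{j\in I}\E_g\Xi_j^2 .
\]
H\"older's inequality now gives $\|U_g\|_2\le C(t+n^{-1/2})^k\le Ct^kx_g^{-k/2}$, because $n^{-1/2}\le\varepsilon x_g^{-1/2}$.
Hence $D_k^{-1}\sum_{g:N_g\ge k}x_g^kU_g$ has mean $\E\prod_jv_j=O(t^k)$ and variance at most $Ct^{2k}/D_k$.

Expand $\widehat m_k$ multilinearly using Lemma \ref{lem:lin}.2.
The term involving only $Z$ is $\E R_g^k+O_p(t^kD_k^{-1/2})$.
Every other term is $O_p(h)O_p(t^k)$, and $h\le D_k^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:boot}
Let $h\to0$ and $\Pi\in\cP_4$.
If $\widehat\nu$ has mean zero and $\cW_2(\widehat\nu,\nu)=o_p(t)$, then $d(\widehat F_{\widehat\nu},F^\circ)\pto0$ and $d(\widehat F_{\widehat\nu},F)\pto0$.
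\end{lemma}

\begin{proof}
Since $t$ is bounded, Lemma \ref{lem:lin}.2 gives $\widehat\sigma-\sigma=o_p(1)$.
Given the data, couple each $R_g^*$ optimally with a fresh draw from $\nu$, independently across $g$, and use a common $\xi$.
The differences are independent and centered, so
\[
N\,\cW_2(\widehat F_{\widehat\nu},F^\circ)\le B\,\cW_2(\widehat\nu,\nu)+\sqrt N|\widehat\sigma-\sigma|=o_p(s).
\]
Markov's inequality gives the first claim, and Lemma \ref{lem:lin}.3 gives the second.
\end{proof}

We next construct the models for the lower bounds.
Fix $k\ge2$ and $\Delta\in[0,1/2]$.
The Legendre polynomial $\mathcal L_k$ satisfies $|\mathcal L_k|\le1$ on $[-1,1]$ and is orthogonal there to all polynomials of lower degree.
Let $\zeta_g$ have an atom of mass $1/2$ at zero and density $\{1+\Delta\mathcal L_k\}/4$ on $[-1,1]$.
Given $\zeta_g$, let the $Y_{gi}\in\{-1,1\}$ be i.i.d.\ with mean $\varepsilon\zeta_g$.
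Let $X_{gi}$ consist of a one followed by $p-1$ fair signs, independent of everything else.
Call this model $\Pi_\Delta$, and the law of its sample $\Pb_\Delta$.

\begin{lemma}\label{lem:two}
$\Pi_\Delta\in\cP_\infty$, and $s^2=N\{1+(1-\varepsilon^2)\E_\Delta\zeta_g^2\}$.
For any disjoint events $\mathcal E_0$ and $\mathcal E_1$,
\[
\max\{\Pb_0(\mathcal E_0^c),\ \Pb_\Delta(\mathcal E_1^c)\}\ge\tfrac14\exp(-\Delta^2D_k).
\]
\end{lemma}

\begin{proof}
Here $Q=I$, $\theta=0$, $Z=Y$, $R_g=\varepsilon\zeta_g$, $\tau^2\ge\varepsilon^2/12$ and $\E_gA=0$.
Assumption \ref{a:moments} and the formula for $s^2$ follow.

Relative to the uniform law on $\{-1,1\}^n$, the outcomes of a cluster of size $n$ have density $f_\Delta(y)=\E_\Delta\prod_i(1+\varepsilon\zeta_gy_i)$.
The atom gives $f_0\ge1/2$, and $|\mathcal L_k|\le1$ gives $|f_\Delta-f_0|\le\Delta f_0$.
Let $\gamma_j=\E_\Delta\zeta_g^j-\E_0\zeta_g^j$, so that $|\gamma_j|\le\Delta/2$ and $\gamma_j=0$ for $j<k$.
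Then
\[
f_\Delta(y)-f_0(y)=\sum_{I\subset\{1,\dots,n\}}\varepsilon^{|I|}\gamma_{|I|}\prod_{i\in I}y_i .
\]
The $\chi^2$ divergence of the cluster is thus zero if $n<k$, and it never exceeds $\Delta^2$.
If $n\varepsilon^2\le1$, orthonormality of the products bounds it by
$2\sum_{j\ge k}\binom nj\varepsilon^{2j}\gamma_j^2\le\Delta^2(n\varepsilon^2)^k$.
Multiplying over clusters gives $\E_0(d\Pb_\Delta/d\Pb_0)^2\le\exp(\Delta^2D_k)$.

If $\pi$ is the maximum in the statement, the Cauchy--Schwarz inequality yields
$(1-\pi)^2\le\Pb_\Delta(\mathcal E_1)^2\le\exp(\Delta^2D_k)\,\pi$.
This implies the bound.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:sub}}\label{app:sub}
\begin{proof}
Write $\rho=\rho_G$ and $S_g=\sum_iY_{gi}=\rho N_g\zeta_g+\xi_g$.
The $\xi_g=\sum_ie_{gi}$ are i.i.d.\ with mean zero and variance $\E N_g<\infty$.
The choice of $\rho$ gives $\sqrt G=o(\rho G^{1/\beta})$ and $\rho b^{1/\beta}=o(\sqrt b)$.

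The variable $N_g\zeta_g$ is centered, and $\Pb(\pm N_g\zeta_g>x)\sim c_1\E(\pm\zeta_g)_+^\beta x^{-\beta}$.
Over $n$ clusters, therefore, $\sum N_g\zeta_g=O_p(n^{1/\beta})$, while $\sum N_g^2\zeta_g^2\asymp_p\sum N_g^2\asymp_pn^{2/\beta}$.
It follows that $\widehat\theta=O_p(\rho G^{1/\beta-1})=o_p(\rho)$.
The triangle inequality in the denominator gives
\[
\mathcal T=\frac{\sum_gS_g}{\{\sum_g(S_g-N_g\widehat\theta)^2\}^{1/2}}
=\frac{\sum_gN_g\zeta_g}{(\sum_gN_g^2\zeta_g^2)^{1/2}}+o_p(1).
\]
This self-normalized sum converges in distribution (Logan et al., 1973).
A standard normal limit would require $N_g\zeta_g$ to lie in the domain of attraction of the normal law (Gin\'e, G\"otze and Mason, 1997), which it does not.

Let $N_{\mathcal B}=\sum_{\mathcal B}N_g$, or $N_{\mathcal B}=bN/G$ for score subsampling.
In both cases $N_{\mathcal B}\asymp_pb$, $\widehat\theta_{\mathcal B}=\sum_{\mathcal B}S_g/N_{\mathcal B}=O_p(b^{-1/2})$, and
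\[
\mathcal T_{\mathcal B}=\frac{\sum_{\mathcal B}S_g-N_{\mathcal B}\widehat\theta}{\{\sum_{\mathcal B}(S_g-N_g\widehat\theta_{\mathcal B})^2\}^{1/2}} .
\]
The terms $\rho N_g\zeta_g$ contribute $O_p(\rho b^{1/\beta})$ to the numerator and the denominator.
Also, $N_{\mathcal B}\widehat\theta=O_p(\rho b^{1/\beta})$ and $|\widehat\theta_{\mathcal B}|(\sum_{\mathcal B}N_g^2)^{1/2}=O_p(b^{1/\beta-1/2})$.
All of these are $o_p(\sqrt b)$.
Hence $\mathcal T_{\mathcal B}=(b\,\E N_g)^{-1/2}\sum_{\mathcal B}\xi_g+o_p(1)$.

The conditional CDF of the leading term at $x$ is a U-statistic of degree $b$ with a kernel in $[0,1]$.
Its mean tends to $\Phi(x)$ and its variance is at most $b/G$.
By Markov's inequality, the remainder is also negligible given the data.
\end{proof}

\subsection{Proof of Theorem \ref{thm:var}}\label{app:var}
\begin{proof}
Lemmas \ref{lem:lin} and \ref{lem:mom} give $N^2\widehat V^{\rm CAP}-s^2=O_p(Nh+B^2t^2D_2^{-1/2})$.
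Part 2 follows from \eqref{eq:scales}.

For sufficiency in part 1, use $\widehat V^{\rm CR}$ if $N/M^2\ge D_2$ and $\widehat V^{\rm CAP}$ otherwise.
After passing to subsequences, it remains to treat $\widehat V^{\rm CR}$ when $M^2/N\to0$.
Let $S_g=\sum_iZ_{gi}$.
Then $\sum_gS_g^2$ has mean $s^2$, and \eqref{eq:burk} bounds its variance by
\[
C\sum_g(\tau^2N_g^2+N_g)^2\le CM^2s^2=o(s^4).
\]
By Lemma \ref{lem:lin}.2, $\sum_g(\sum_i\widehat Z_{gi}-S_g)^2=O_p\{h^2(t^2B^2+N)\}=o_p(s^2)$.
Thus $\widehat V^{\rm CR}/V\pto1$.

For the lower bounds, take $k=2$ in Lemma \ref{lem:two}.
Since $\E_\Delta\zeta_g^2=1/6+\Delta/15$, the two variances satisfy
\[
V_\Delta/V_0\ge1+2(1-\varepsilon^2)\Delta/35 .
\]
If $\bar n\ge2$, then $D_2\ge1$, and we may take $\Delta=D_2^{-1/2}/2$.
The events $|\widehat V/V_0-1|\le\Delta/100$ and $|\widehat V/V_\Delta-1|\le\Delta/100$ are disjoint, so Lemma \ref{lem:two} proves part 3.

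Finally, suppose that $G_2$ is bounded along a subsequence.
There $M^2\ge cN$, so eventually $\bar n-1\ge M(M-1)/N\ge c$.
With $\Delta=1/2$, the ratio $V_\Delta/V_0$ stays away from one while $D_2$ stays bounded.
Lemma \ref{lem:two} rules out a uniformly consistent estimator.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dist}}\label{app:dist}
\begin{proof}
\emph{Sufficiency.}
Note that $D_k$ is non-increasing in $k$ and $D_1\ge1$.
Let $J=\max\{k:D_k\ge k\}$.
Since $D_k<k$ for $k>J$, the hypothesis implies $\max\{N/M^2,J\}\to\infty$.

If $N/M^2\ge J$, use $\mathcal N(0,\widehat V^{\rm CR})$.
Along such indices $M^2/N\to0$, and $\sum_gN_g^4\E R_g^4/s^4\le CM^2/N$.
Lyapunov's theorem shows that $T^\circ/s$ is asymptotically standard normal.
Consistency follows from Lemma \ref{lem:lin}.3 and $\widehat V^{\rm CR}/V\pto1$.

Along the other indices $J\to\infty$, so $D_k\to\infty$ for every $k$.
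Let $\widehat t=(\widehat m_2)_+^{1/2}+\varepsilon$, so that $\widehat t/t\pto1$ by Lemma \ref{lem:mom}.
Define
\[
\Psi(\mu)=\sum_{k\ge2}2^{-k}\min\Big\{1,\Big|\int x^kd\mu-\widehat m_k/\widehat t^{\,k}\Big|\Big\}.
\]
Enumerate the mean-zero laws with finitely many rational atoms and rational weights.
Let $\widehat\mu$ be the first to come within $1/G$ of the infimum of $\Psi$ over this list.
Let $\widehat\nu$ be $\widehat\mu$ rescaled by $\widehat t$.

Let $\mu_G$ be the law of $R_g/t$.
Lemma \ref{lem:mom} gives $\Psi(\mu_G)\pto0$.
Laws in the list approximate any finite number of moments of $\mu_G$, so $\Psi(\widehat\mu)\le\Psi(\mu_G)+1/G$.
Each moment of $\widehat\mu$ therefore differs from that of $\mu_G$ by $o_p(1)$.

Since $\int|x|^kd\mu_G\le(Kk)^k$, every subsequence has a further subsequence on which $\mu_G$ converges, with all its moments, to a law $\mu$.
By Carleman's criterion, $\mu$ is determined by its moments.
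The method of moments then gives $\cW_2(\widehat\mu,\mu)\pto0$ and $\cW_2(\mu_G,\mu)\to0$.
Hence $\cW_2(\widehat\nu,\nu)=o_p(t)$, and Lemma \ref{lem:boot} applies.

\emph{Necessity.}
Pass to a subsequence on which some $G_k$ is bounded.
By monotonicity, we may take $k\ge3$.
Then $M\to\infty$.
Clusters with $N_g<\max\{k,\bar n/2\}$ contribute at most $kN+B^2/2$ to $B^2$.
There are at most $2^kD_k$ other clusters.
Therefore
\begin{equation}\label{eq:dom}
B^2/M^2\le2kN/M^2+2^{k+1}D_k\le C .
\end{equation}

Compare $\Pi_0$ and $\Pi_{1/2}$ for this $k$.
They have the same $s^2\in[N,2N]$.
Expand $T^k$ and use $Y_{gi}^2=1$.
The expectation of a monomial differs between the two models only if it involves $k$ distinct members of one cluster.
Since $\varepsilon/\sqrt N=1/B$,
\[
\frac{\E_{1/2}T^k-\E_0T^k}{N^{k/2}}=\gamma_k\frac{\sum_g(N_g)_k}{B^k}\ge\gamma_k\Big(\frac M{kB}\Big)^k\ge c .
\]
Here we used \eqref{eq:dom} and $\gamma_k=\frac18\int_{-1}^1x^k\mathcal L_k(x)dx>0$.
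All moments of $T/s$ are bounded by \eqref{eq:burk}.
Along a further subsequence, $T/s$ thus has different limit laws under the two models.

In these models, $\widehat Q-I$, $\bar A$ and $\bar W$ are $O_p(N^{-1/2})$, whether or not $h\to0$.
By \eqref{eq:ident}, $N(\widehat\theta_1-\theta_1)/s=T/s+o_p(1)$.
The two sampling distributions consequently satisfy $d(F_0,F_{1/2})>2\delta$ eventually, for some $\delta>0$.
Apply Lemma \ref{lem:two} to the disjoint events $d(\widehat F,F_0)\le\delta$ and $d(\widehat F,F_{1/2})\le\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:power}}\label{app:power}
\begin{proof}
\emph{Step 1: the sizes.}
Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process.
For fixed $j$, the vector $(N_{(i)}/M)_{i\le j}$ converges in distribution to $((\Gamma_1/\Gamma_i)^{1/\beta})_{i\le j}$.
Moreover, $N/M=O_p(1)$ if $\beta<1$ (LePage, Woodroofe and Zinn, 1981).
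Part 1 follows from $G_k\le N/M+(N/M)^2$.

If $\beta\ge1$, then $\sum_i\Gamma_i^{-1/\beta}=\infty$ almost surely, so $M/N\pto0$.
The inequality $B^2\le jM^2+N_{(j)}N$ gives
\[
\bar n/M\le jM/N+N_{(j)}/M .
\]
Letting $G$ and then $j$ grow shows that $\bar n/M\pto0$.
Thus $N_{(j)}/\bar n\pto\infty$ for each $j$, and $m\pto\infty$.
Since $D_k\ge m$ whenever $m\ge k$, we obtain $G_k\pto\infty$.

\emph{Step 2: the cluster effects.}
Consider any deterministic sizes with $m\to\infty$.
Then $h\le1/m$, because $N\ge m^2\bar n$.
Let $\nu_m$ be the empirical law of the true $R_g$ in the $m$ largest clusters, and let $H$ be the CDF of $\nu$.
The bound $\|R_g\|_4\le C\tau$ gives
\[
\E\,\cW_1(\nu_m,\nu)\le m^{-1/2}\int\sqrt{H(1-H)}\le C\tau m^{-1/2},
\qquad
\cW_4(\nu_m,\nu)=O_p(\tau).
\]
H\"older's inequality for quantile functions yields $\cW_2\le\cW_1^{1/3}\cW_4^{2/3}=o_p(t)$.

Over these clusters, the mean square of $N_g^{-1}\sum_iZ_{gi}-R_g$ is $O_p(1/N_{(m)})=o_p(t^2)$.
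That of $N_g^{-1}\sum_i(\widehat Z_{gi}-Z_{gi})$ is $O_p(h^2t^2)$ by Lemma \ref{lem:lin}.2.
Centering does not increase the $\cW_2$ distance to a centered law.
Hence $\cW_2(\widehat\nu,\nu)=o_p(t)$.

By Lemmas \ref{lem:lin} and \ref{lem:boot}, both $d(F,F^\circ)$ and $d(\widehat F_{\widehat\nu},F^\circ)$ vanish in probability, uniformly over $\cP_4$.
As this holds for all deterministic sizes with $m\to\infty$, it holds conditionally, in probability, for the random sizes.

\emph{Step 3: absence of atoms.}
For a random variable $\xi$, let $\Lambda(\xi,\delta)=\sup_x\Pb_N(x\le\xi\le x+\delta)$.
We claim that, for all $j\le G$ and $\delta>0$,
\begin{equation}\label{eq:conc}
\Lambda(T^\circ/s,\delta)\le C\big(\delta M/N_{(j)}+j^{-1/2}\big).
\end{equation}
If $N_{(j)}\tau/s<\delta$, the Berry--Esseen theorem bounds the left side by $\delta+CM\tau/s$, which suffices.

Otherwise, we use the Kolmogorov--Rogozin inequality for independent summands (Petrov, 1975, Chapter III):
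\[
\Lambda\Big(\sum_i\xi_i,\delta\Big)\le C\Big[\sum_i\{1-\Lambda(\xi_i,\delta)\}\Big]^{-1/2}.
\]
The difference of two independent copies of $R_g/\tau$ has variance two and a bounded fourth moment.
By the Paley--Zygmund inequality, it exceeds one in absolute value with probability at least $c$.
Thus $\Lambda(R_g/\tau,1)\le1-c$, and the same bound holds for $\Lambda(N_gR_g/s,\delta)$ in the $j$ largest clusters.
This proves \eqref{eq:conc}.

If $d(F',F^\circ)<\delta$, then $\sup_x|F'-F^\circ|\le\delta+\Lambda(T^\circ/s,\delta)$.
Since $M/N_{(j)}=O_p(1)$, we may choose $j$ large and then $\delta$ small.
This proves the first convergence in part 2, and shows that the largest jump of $F$ vanishes uniformly.
On the event $\sup_x|\widehat F_{\widehat\nu}-F|<\delta$, the quantile $\widehat c_u$ lies between the $(u-\delta)$- and $(u+\delta)$-quantiles of $F$.
The coverage statement follows.
\end{proof}

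\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{proof}
Write $\kappa=\kappa_G$.
We have $B\asymp_pG^{1/\beta}$.
Also, $N\asymp_pG$ if $\beta>1$, and $N\asymp_pG\log G$ if $\beta=1$.
Thus $\bar n\asymp_py_G$, where $y_G=G^{2/\beta-1}$ and $y_G=G/\log G$, respectively.
Replacing $\bar n$ by $y_G$ changes $D_2$ by a factor of order one in probability.
The resulting sum of i.i.d.\ variables in $[0,1]$ has mean of order $Gy_G^{-\beta}=\kappa^{-2}$, and variance at most its mean.
This proves part 1.

For part 2, we may assume that $\gamma$ is small.
Put $L=G^{\gamma/7}$.
Apply Chebyshev's inequality to each of $O(\log G)$ dyadic size classes.
With probability approaching one, for some constant $y_0$,
\begin{equation}\label{eq:count}
\#\{g:y/4<N_g\le y\}\ge cGy^{-\beta}\quad\text{for all }y_0\le y\le G^{1/\beta}L^{-1/2}.
\end{equation}
We condition on sizes satisfying \eqref{eq:count}, $N\asymp G$, $B\asymp G^{1/\beta}$ and $D_2\asymp\kappa^{-2}$.
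With suitable constants, these have probability arbitrarily close to one.
Then $h\asymp G^{-(\beta-1)/\beta}$, so $L^3h=o(\kappa)$ for small $\gamma$.

\emph{Step 1: only low frequencies matter.}
Let $\varphi(u)=\E e^{\ii uT/s}$.
The sum $S_g=\sum_iZ_{gi}$ has variance $v_g=\tau^2N_g^2+\sigma^2N_g$, and $\|S_g\|_3^2\le Cv_g$ by \eqref{eq:burk}.
A Taylor expansion gives
\[
|\E e^{\ii uS_g/s}|\le\exp\{-u^2v_g/(4s^2)\}\qquad\text{whenever }u^2v_g/s^2\le c .
\]
Let $L/2\le|u|\le1/\kappa$ and $y=c_0B/|u|$, with $c_0$ small.
Since $v_g/s^2\le N_g^2/B^2+N_g/N$ and $|u|h\le1$, the bound applies to all clusters with $N_g\le y$.

These clusters hold at least as large a share of $N$ as of $B^2$.
By \eqref{eq:count}, their share of $s^2$ is therefore at least $cGy^{2-\beta}/B^2\ge c|u|^{\beta-2}$.
Hence $|\varphi(u)|\le\exp(-c|u|^\beta)$ on this range.

Let $H$ be the CDF of $T/s$, and define
\[
H_U(x)=\frac12-\frac1\pi\int_0^U\operatorname{Im}\{e^{-\ii ux}\varphi(u)\}\frac{du}u .
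\]
The inequality of Prawitz (1972) gives $\sup_x|H-H_U|\le CU^{-1}\int_0^U|\varphi|$.
Apply it with $U=1/\kappa$ and use the decay just proved.
Uniformly in $U\in[L/2,2L]$, we obtain $\sup_x|H-H_U|\le CL\kappa$.
Each such $H_U$ is $L$-Lipschitz.

Fix a large $r$, and define $\omega$ and $\eta$ as in Lemma \ref{lem:lin}.
By \eqref{eq:burk}, outside an event of probability $C_rL^{-r}$ we have $|\widehat Q-Q|\le Lh$, $|\bar W|\le L\omega h$ and $|\bar A|\le L\eta h$.
Then \eqref{eq:ident} gives
\begin{equation}\label{eq:rem}
|N(\widehat\theta_1-\theta_1)-T|/s\le CL^2h .
\end{equation}
It follows that $\sup_x|F(xs/N)-H_U(x)|\le CL\kappa$ for $U\in[L/2,2L]$.

\emph{Step 2: estimating $\psi(v)=\E e^{\ii vR_g}$.}
Fix an integer $J$ with $L^{-2J}\le\kappa$.
Solve a Vandermonde system for weights $w_1,\dots,w_{2J}$ with $\sum_jw_j=1$ and $\sum_jw_jj^{-l}=0$ for $1\le l<2J$.
Let $n=\lceil\bar nL^4\rceil$ and $\mathcal D=\{g:N_g\ge2Jn\}$.
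For small $\gamma$, \eqref{eq:count} with $y=8Jn$ gives $|\mathcal D|\ge c\kappa^{-2}L^{-8}$.

Let $\widehat z_{gj}$ and $z_{gj}$ be the averages of $\widehat Z_{gi}$ and $Z_{gi}$ over $i\le jn$.
With $f(x)=e^{\ii x}-1-\ii x$, define
\[
\widetilde\psi(v)=1+\sum_jw_j\frac1{|\mathcal D|}\sum_{g\in\mathcal D}f(v\widehat z_{gj}).
\]
We bound three errors for $|v|t\le CL$.

First, $|f(x)-f(x')|\le|x-x'|(|x|+|x'|)$.
By Lemma \ref{lem:lin}.2, replacing $\widehat z_{gj}$ by $z_{gj}$ costs $v^2t^2O_p(h)$, uniformly in $v$.

Second, $|f(x)|\le x^2/2$ and $\|z_{gj}\|_4\le Ct$.
After the replacement, the standard deviation is at most $Cv^2t^2L^4\kappa$.

Third, the mean is then $\sum_jw_j\E[e^{\ii vR_g}\E_ge^{\ii v(z_{gj}-R_g)}]$.
Expand the inner exponential to degree $2J-1$.
For $1\le l<2J$, the moment $\E_g(z_{gj}-R_g)^l$ is a polynomial in $1/(jn)$ of degree less than $2J$.
It has no constant term, and its coefficients depend only on $P_g$.
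The weights annihilate these terms.
The bias is therefore at most
\[
C(v^2/n)^J\le C(v^2t^2L^{-4})^J\le Cv^2t^2\kappa .
\]

\emph{Step 3: inversion.}
Let $\widehat\psi$ be the projection of $\widetilde\psi$ onto the unit disk, which does not increase its error.
By Lemmas \ref{lem:lin} and \ref{lem:mom}, $\widetilde\sigma^2=(N^{-1}\sum\widehat Z_{gi}^2-\widehat m_2)_+=\sigma^2+O_p(\kappa)$.
With $\widehat s=N(\widehat V^{\rm CAP})^{1/2}$, define
\[
\widehat\varphi(z)=e^{-z^2\widetilde\sigma^2N/2}\prod_g\widehat\psi(N_gz),
\qquad
\widehat F(x)=\frac12-\frac1\pi\int_0^{L/\widehat s}\operatorname{Im}\{e^{-\ii zNx}\widehat\varphi(z)\}\frac{dz}z .
\]
For factors in the unit disk, the error of a product is at most the sum of the errors.
Moreover, $\sum_g(N_gu/s)^2t^2\le Cu^2$.
Step 2, Fubini's theorem and Lemma \ref{lem:lin}.3 yield
\[
\int_0^{2L}|\widehat\varphi(u/s)-\varphi(u)|\frac{du}u=O_p(L^6\kappa).
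\]
Since $\widehat s/s\pto1$, Step 1 gives $\sup_x|\widehat F-F|=O_p(L^6\kappa)=o_p(\kappa G^\gamma)$.
Replacing $\widehat F$ by a nearly closest CDF preserves this order.

\emph{Step 4: the lower bound.}
Take $k=2$ and $\Delta=D_2^{-1/2}/2$ in Lemma \ref{lem:two}.
The values of $\E T^2/N$ under the two models differ by at least $c\kappa$.
In both, \eqref{eq:rem} and the bounded moments of $T/\sqrt N$ give
\[
\E\min\{N(\widehat\theta_1-\theta_1)^2,L^2\}=\E T^2/N+O(L^3h+L^{2-r})=\E T^2/N+o(\kappa)
\]
for large $r$.
The function $x\mapsto\min\{Nx^2,L^2\}$ has total variation $2L^2$.
Hence $\sup_x|F_\Delta-F_0|\ge c\kappa L^{-2}>2\kappa G^{-\gamma}$ for large $G$.
By Lemma \ref{lem:two}, any estimator errs by more than $\kappa G^{-\gamma}$ under one of the two models with probability at least $e^{-1/4}/4>1/6$.
\end{proof}

\end{document}
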